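\documentclass{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools, enumitem}
\usepackage[algo2e, ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}[definition]{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{notation*}{Notation}
\newtheorem*{setup*}{Problem Setup}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oct}{\widetilde{\mathcal{O}}}
\newcommand{\nF}{\nabla F}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\nsgdm}{\texttt{NSGD-M}}

\title{A Short Proof of Parameter-Agnostic Convergence\\ under Relaxed Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

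\begin{document}
\maketitle

\begin{abstract}
A stepsize that works without tuning is especially valuable when the curvature of the loss is unbounded. H\"ubler, Yang, Li and He proved that Normalized Stochastic Gradient Descent with Momentum (\nsgdm), run with one fixed schedule, reaches an $\varepsilon$-stationary point of any lower bounded $(L_0,L_1)$-smooth function in $\Oct(\varepsilon^{-4})$ steps. Their proof unrolls the momentum and estimates the resulting nested sums of products. We give a short, self-contained proof in which these sums never arise. We add to the objective the bias of a noiseless copy of the momentum, weighted by the distance over which the momentum remembers. The resulting potential obeys a one-step inequality on every sample path, and the only series left to estimate are $\sum 1/t$ and $\sum t^{-3/4}$. We recover the theorem under the original assumptions and for every scale of the stepsize, with no loss in any term.
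\end{abstract}

\section{Introduction}

We study the problem
\begin{align}\label{eq:problem}
    \min_{x \in \R^d} F(x)
\end{align}
for a differentiable, possibly non-convex function $F$ whose gradient is observed with unbiased noise of variance at most $\sigma^2$.

If $\nF$ is Lipschitz, then order $\varepsilon^{-4}$ stochastic gradients are sufficient \citep{Ghadimi2013} and necessary \citep{Arjevani2023} to find an $\varepsilon$-stationary point. Motivated by measurements on language models, \citet{ZhangClip} proposed the larger class of $(L_0,L_1)$-smooth functions, whose curvature at $x$ may be as large as $L_0 + L_1\norm{\nF(x)}$. Guarantees for this class usually require a stepsize chosen in terms of $L_0$ or $L_1$.

\citet{Huebler2024} showed that no such knowledge is needed. Their main theorem states that \nsgdm{} \citep{Cutkosky2020}, with momentum $1 - t^{-1/2}$ and stepsize $t^{-3/4}/7$, satisfies
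\begin{align}\label{eq:target}
    \frac 1T \sum_{t=1}^T \E\norm{\nF(x_t)}
    \leq \Oct\left(\frac{\Delta_1 e^{L_1^2} + \sigma + e^{L_1^2} L_0}{T^{1/4}}\right),
\end{align}
where $\Delta_1$ is the initialization gap. The schedule contains no problem parameter, so the method is called \emph{parameter-agnostic}.

The proof of this compact statement is long. Unrolling a time-varying momentum produces double sums of the products $\prod_s (1 - s^{-1/2})$, and relaxed smoothness inserts exponential weights into them. Two technical lemmas, containing ten estimates in all, control these expressions through integral comparisons, power series and integration by parts \citep[Lemmas 10 and 11]{Huebler2024}.\footnote{Numbered references to that paper follow its arXiv version of November 2023.} This leads us to ask:
\begin{quote}
    \textit{Can the full guarantee \eqref{eq:target} be obtained by summing a one-step inequality?}
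\end{quote}

\subsection{Our Contributions}

We show that it can.
\begin{enumerate}[label=\alph*)]
    \item We prove \eqref{eq:target} with a potential that contains the bias of the momentum but not its noise. The bias then cancels from one step to the next, and the noise is bounded by a short induction. The argument needs no unrolling, no exchange of sums and no counterpart of the two technical lemmas. It uses no result from the optimization literature without proof.
    \item The simplification costs nothing. For every stepsize $\eta t^{-3/4}$, each term of our explicit bound is at most the corresponding term in \citet[Theorem 14]{Huebler2024}. The exponential term is absent whenever $\eta L_1 \leq 1/7$, so their guarantee for known $L_1$ is a special case of the same bound.
\end{enumerate}

\subsection{Related Work}

\paragraph{Normalized Momentum.}
The inequality that bounds the progress of a normalized step by the momentum error is due to \citet{Cutkosky2020}, who also split the unrolled error into noise and bias. Comparing the momentum with an average of exact gradients is likewise a known device \citep{Liu2020}. We use both ideas. Later work carries normalized momentum to non-Euclidean norms \citep{Riabinin2025, Khirirat2025} and to compressed communication with parameter-agnostic schedules \citep{Sadiev2025}.

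\paragraph{$(L_0,L_1)$-Smoothness.}
The Hessian-free form of the condition and its basic consequences go back to \citet{ZhangImproved}. Appendix~\ref{sec:basic} proves crude versions of these, which are all we need. From \citet{Huebler2024} we keep the division of the run into two phases at a time of order $(\eta L_1)^4$, and the idea of controlling the first phase by the distance travelled. Theirs is the only earlier proof of \eqref{eq:target} that we know. Their paper also contains lower bounds and a deterministic line search result, which we do not revisit.

\paragraph{Potential Functions.}
Adding the squared error of a gradient estimator to the objective is a standard technique \citep{Cutkosky2019}. \citet[Appendix J]{Fatkhullin2023} use it for a short analysis of unnormalized momentum with time-varying parameters. \citet{He2025} give a potential-based analysis of \nsgdm{} with decaying parameters for Lipschitz gradients. Under bounded variance, their bound is quadratic in $\sigma$ and in the Lipschitz constant. Closest to our potential is that of \citet[Theorem 1]{Khirirat2024}, who add an \emph{unsquared} compression error to the objective in order to analyze normalized error feedback under relaxed smoothness, with exact gradients and a constant, horizon-dependent stepsize. We apply a potential of this form, with a decreasing weight, to the noiseless part of the momentum.

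\section{Preliminaries}

We work in the setting of \citet{Huebler2024}.

\begin{notation*}
    The norm is Euclidean, and $m/\norm m$ is read as $0$ when $m = 0$. Empty sums are zero. The symbol $\Oct$ hides absolute constants and logarithmic factors.
\end{notation*}

\begin{setup*}
    An algorithm for \eqref{eq:problem} starts at a given $x_1 \in \R^d$ and queries an oracle $\nabla f(x,\xi)$, each time with a fresh independent sample $\xi$. It seeks a random point $x$ with $\E\norm{\nF(x)} \leq \varepsilon$.
\end{setup*}

\begin{assum}[Lower Boundedness]\label{as:lb}
    There is $F^* \in \R$ with $F \geq F^*$. We write $\Delta_1 \coloneqq F(x_1) - F^*$.
\end{assum}

\begin{assum}[Bounded Variance]\label{as:var}
    For some $\sigma \geq 0$ and all $x \in \R^d$, we have $\E[\nabla f(x,\xi)] = \nF(x)$ and $\E\norm{\nabla f(x,\xi) - \nF(x)}^2 \leq \sigma^2$.
\end{assum}

\begin{definition}\label{def:smooth}
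    For $c > 0$ put $A_1(c) \coloneqq (e^c - 1)/c$ and $A_0(c) \coloneqq 1 + e^c - A_1(c)$. A differentiable function $F$ is \emph{$(L_0,L_1)$-smooth}, where $L_0, L_1 \geq 0$, if
    \begin{align*}
        \norm{\nF(x) - \nF(y)} \leq \big(A_0(c) L_0 + A_1(c) L_1 \norm{\nF(x)}\big) \norm{x-y}
    \end{align*}
    whenever $c > 0$ and $L_1\norm{x-y} \leq c$.
\end{definition}

\begin{assum}[$(L_0,L_1)$-Smoothness]\label{as:smooth}
    The objective satisfies Definition~\ref{def:smooth}.
\end{assum}

\section{Parameter-Agnostic Upper Bounds}\label{sec:upper}

This section states the guarantees for Algorithm~\ref{alg:nsgdm} and explains the idea behind them. The complete proofs are in Appendices~\ref{sec:basic} and~\ref{sec:proofs}.

\begin{algorithm2e}[ht]
    \caption{\nsgdm{} \citep{Cutkosky2020}}\label{alg:nsgdm}
    \DontPrintSemicolon
    \SetKwInOut{Input}{Input}
    \Input{$x_1 \in \R^d$, stepsizes $\eta_t > 0$, momentum parameters $\beta_t \in [0,1)$}
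    $m_0 \gets 0$\;
    \For{$t = 1, 2, \dots$}{
        $g_t \gets \nabla f(x_t, \xi_t)$ for a fresh sample $\xi_t$\;
        $m_t \gets \beta_t m_{t-1} + (1-\beta_t) g_t$\;
        $x_{t+1} \gets x_t - \eta_t\, m_t / \norm{m_t}$\;
    }
\end{algorithm2e}

\begin{theorem}[{Convergence of \nsgdm; cf.\ \citealp[Theorem 2]{Huebler2024}}]\label{thm:main}
    Let Assumptions~\ref{as:lb}, \ref{as:var} and~\ref{as:smooth} hold, and run \nsgdm{} with $\beta_t = 1 - t^{-1/2}$ and $\eta_t = t^{-3/4}/7$. For all $T \geq 1$,
    \begin{align*}
        \frac 1T \sum_{t=1}^T \E\norm{\nF(x_t)}
        \leq \frac{14\Delta_1 + (4\sigma + L_0)(1 + \log T) + (48\Delta_1 + 12 L_0)\, e^{L_1^2}}{T^{1/4}}.
    \end{align*}
\end{theorem}

This is \eqref{eq:target} with explicit constants. The exponential multiplies neither $\sigma$ nor $\log T$, and it can be avoided altogether if $L_1$ is known.

\begin{corollary}[{cf.\ \citealp[Corollary 3]{Huebler2024}}]\label{cor:tuned}
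    If $L_1 > 0$ and the stepsize in Theorem~\ref{thm:main} is replaced by $\eta_t = t^{-3/4}/(12L_1)$, then
    \begin{align*}
        \frac 1T \sum_{t=1}^T \E\norm{\nF(x_t)}
        \leq \frac{24 L_1\Delta_1 + (4\sigma + L_0/L_1)(1 + \log T)}{T^{1/4}}.
    \end{align*}
\end{corollary}

\paragraph{Proof Sketch.}
Let $\eta_t = \eta t^{-3/4}$. The momentum remembers about $1/(1-\beta_t)$ steps, during which the iterate travels about
\begin{align*}
    \ell_t \coloneqq \frac{\eta_t}{1-\beta_t} = \eta t^{-1/4}.
\end{align*}
We call $\ell_t$ the \emph{memory length}. Let $v_t$ be the momentum formed from the exact gradients along the actual trajectory, and let $b_t = \norm{v_{t-1} - \nF(x_t)}$ be its bias. In one step, the bias costs at most $2\eta_t b_t$ in function value, while averaging reduces it by $(1-\beta_t) b_t$. These two effects cancel exactly in
\begin{align*}
    \Phi_t = F(x_t) - F^* + 2\ell_t b_t.
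\end{align*}
Since $\ell_t$ decreases, the time dependence of the parameters only helps. What remains is the noise $m_t - v_t$, of size $\sigma t^{-1/4}$, and $3\ell_t$ times the change of the gradient during the step.

Once $\ell_t \leq 1/(7L_1)$, the part of this change that involves $L_1$ consumes at most half of the progress $\eta_t\norm{\nF(x_t)}$. Until then the iterates travel at most $28\eta^2L_1$. The gradient grows at most exponentially in $L_1$ times the distance, which explains the exponent $L_1^2$.

The choice of the error term in $\Phi_t$ matters. Squaring it would produce a term in $L_1^2\norm{\nF(x_t)}^2$, whereas the progress of a normalized step is only linear in the gradient norm. Using $m_t$ in place of $v_t$ would, through the triangle inequality, cost order $\eta_t\sigma$ per step, which is too much for convergence.

\section{Conclusion}

The parameter-agnostic convergence of \nsgdm{} under $(L_0,L_1)$-smoothness follows from one potential inequality, a variance induction and a growth bound for the early iterations. Everything except the induction holds on each sample path, whatever vectors the oracle returns. Treating another noise model therefore only requires a bound on a moving average of the noise, to be inserted in \eqref{eq:pathwise} below.

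\begin{thebibliography}{99}

\bibitem[Arjevani et~al.(2023)]{Arjevani2023}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth.
Lower bounds for non-convex stochastic optimization.
\emph{Mathematical Programming}, 199:165--214, 2023.

\bibitem[Cutkosky and Mehta(2020)]{Cutkosky2020}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD.
In \emph{ICML}, pages 2260--2268, 2020.

\bibitem[Cutkosky and Orabona(2019)]{Cutkosky2019}
A.~Cutkosky and F.~Orabona.
Momentum-based variance reduction in non-convex SGD.
In \emph{NeurIPS}, 2019.

\bibitem[Fatkhullin et~al.(2023)]{Fatkhullin2023}
I.~Fatkhullin, A.~Tyurin, and P.~Richt\'arik.
Momentum provably improves error feedback!
In \emph{NeurIPS}, 2023. arXiv:2305.15155.

\bibitem[Ghadimi and Lan(2013)]{Ghadimi2013}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
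\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[He et~al.(2025)]{He2025}
C.~He, Z.~Lu, D.~Sun, and Z.~Deng.
Complexity of normalized stochastic first-order methods with momentum under heavy-tailed noise.
arXiv:2506.11214, 2025.

\bibitem[H\"ubler et~al.(2024)]{Huebler2024}
F.~H\"ubler, J.~Yang, X.~Li, and N.~He.
Parameter-agnostic optimization under relaxed smoothness.
In \emph{AISTATS}, PMLR 238:4861--4869, 2024. arXiv:2311.03252.

\bibitem[Khirirat et~al.(2024)]{Khirirat2024}
S.~Khirirat, A.~Sadiev, A.~Riabinin, E.~Gorbunov, and P.~Richt\'arik.
Error feedback under $(L_0,L_1)$-smoothness: Normalization and momentum.
arXiv:2410.16871, 2024.

\bibitem[Khirirat et~al.(2025)]{Khirirat2025}
S.~Khirirat, A.~Sadiev, Y.~Demidovich, and P.~Richt\'arik.
Better LMO-based momentum methods with second-order information.
arXiv:2512.13227, 2025.

\bibitem[Liu et~al.(2020)]{Liu2020}
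Y.~Liu, Y.~Gao, and W.~Yin.
An improved analysis of stochastic gradient descent with momentum.
In \emph{NeurIPS}, 2020.

\bibitem[Riabinin et~al.(2025)]{Riabinin2025}
A.~Riabinin, E.~Shulgin, K.~Gruntkowska, and P.~Richt\'arik.
Gluon: Making Muon \& Scion great again! (Bridging theory and practice of LMO-based optimizers for LLMs).
arXiv:2505.13416, 2025.

\bibitem[Sadiev et~al.(2025)]{Sadiev2025}
A.~Sadiev, Y.~Demidovich, I.~Sokolov, G.~Malinovsky, S.~Khirirat, and P.~Richt\'arik.
Improved convergence in parameter-agnostic error feedback through momentum.
arXiv:2511.14501, 2025.

\bibitem[Zhang et~al.(2020a)]{ZhangImproved}
B.~Zhang, J.~Jin, C.~Fang, and L.~Wang.
Improved analysis of clipping algorithms for non-convex optimization.
In \emph{NeurIPS}, 2020.

\bibitem[Zhang et~al.(2020b)]{ZhangClip}
J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie.
Why gradient clipping accelerates training: A theoretical justification for adaptivity.
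In \emph{ICLR}, 2020.

\end{thebibliography}

\appendix

\section{Basic Properties of \texorpdfstring{$(L_0,L_1)$}{(L0, L1)}-Smoothness}\label{sec:basic}

Smoothness enters the analysis only through the quantity
\begin{align*}
    \omega(x,r) \coloneqq r e^{L_1 r}\big(L_0 + L_1\norm{\nF(x)}\big)
\end{align*}
and the following three standard facts.

\begin{lemma}[{cf.\ \citealp{Cutkosky2020, ZhangImproved}}]\label{lem:basic}
    Let Assumptions~\ref{as:lb} and~\ref{as:smooth} hold, and let $x, m \in \R^d$ and $r > 0$.
    \begin{enumerate}[label=\roman*)]
        \item If $\norm{y - x} \leq r$, then $\norm{\nF(y) - \nF(x)} \leq \omega(x,r)$.
        \item $F(x - r m/\norm m) \leq F(x) - r\norm{\nF(x)} + 2r\norm{m - \nF(x)} + r\,\omega(x,r)$.
        \item If $L_1 > 0$, then $\norm{\nF(x)} \leq 6L_1(F(x) - F^*) + L_0/L_1$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    $i)$ We have $1 \leq A_1(c) \leq e^c$, and hence $A_0(c) \leq e^c$. Let $c \downarrow L_1 r$ in Definition~\ref{def:smooth}.

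    $ii)$ Put $u = m/\norm m$. The mean value theorem and $i)$ give $F(x - ru) \leq F(x) - r\,\nF(x)^\top u + r\,\omega(x,r)$. Moreover, $\nF(x)^\top u \geq \norm m - \norm{m - \nF(x)} \geq \norm{\nF(x)} - 2\norm{m - \nF(x)}$.

    $iii)$ Apply $ii)$ with $m = \nF(x)$ and $r = 1/(3L_1)$. Its left side is at least $F^*$, and $e^{1/3} \leq 3/2$, so
    $\norm{\nF(x)} \leq 3L_1(F(x) - F^*) + \frac12\big(L_0/L_1 + \norm{\nF(x)}\big)$. Now rearrange.
\end{proof}

\section{Missing Proofs}\label{sec:proofs}

Throughout this section, Assumptions~\ref{as:lb}, \ref{as:var} and~\ref{as:smooth} hold, $\eta > 0$ is arbitrary, and the iterates are those of \nsgdm{} with
\begin{align*}
    \alpha_t \coloneqq t^{-1/2}, \qquad
    \beta_t \coloneqq 1 - \alpha_t, \qquad
    \eta_t \coloneqq \eta t^{-3/4}, \qquad
    \ell_t \coloneqq \eta_t/\alpha_t = \eta t^{-1/4}.
\end{align*}
We abbreviate $G_t \coloneqq \norm{\nF(x_t)}$ and $\omega_t \coloneqq \omega(x_t,\eta_t)$. Starting from $v_0 \coloneqq \nF(x_1)$, we define for $t \geq 1$ the noiseless momentum, the bias and the noise by
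\begin{align*}
    v_t \coloneqq \beta_t v_{t-1} + \alpha_t \nF(x_t), \qquad
    b_t \coloneqq \norm{v_{t-1} - \nF(x_t)}, \qquad
    n_t \coloneqq m_t - v_t.
\end{align*}
The first lemma removes the bias from the analysis.

\begin{lemma}[Descent Lemma]\label{lem:descent}
    The potential $\Phi_t \coloneqq F(x_t) - F^* + 2\ell_t b_t$ satisfies, for all $t \geq 1$,
    \begin{align*}
        \Phi_{t+1} \leq \Phi_t - \eta_t G_t + 2\eta_t\norm{n_t} + 3\ell_t\omega_t.
    \end{align*}
\end{lemma}

\begin{proof}
    By definition, $\norm{v_t - \nF(x_t)} = \beta_t b_t$. In particular, $\norm{m_t - \nF(x_t)} \leq \norm{n_t} + b_t$. Parts $ii)$ and $i)$ of Lemma~\ref{lem:basic} therefore give
    \begin{align*}
        F(x_{t+1}) &\leq F(x_t) - \eta_t G_t + 2\eta_t\norm{n_t} + 2\eta_t b_t + \eta_t\omega_t,\\
        b_{t+1} &\leq \beta_t b_t + \omega_t.
    \end{align*}
    Add $2\ell_t$ times the second inequality to the first, and use $\eta_t + \ell_t\beta_t = \ell_t$, $\ell_{t+1} \leq \ell_t$ and $\eta_t \leq \ell_t$.
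\end{proof}

The second lemma is the only probabilistic step.

\begin{lemma}[Noise Bound]\label{lem:noise}
    For all $t \geq 1$ we have $\E\norm{n_t}^2 \leq \alpha_t\sigma^2$.
\end{lemma}

\begin{proof}
    Since $\beta_1 = 0$, we have $n_1 = g_1 - \nF(x_1)$, which settles $t = 1$. For $t \geq 2$ we have $n_t = \beta_t n_{t-1} + \alpha_t(g_t - \nF(x_t))$, and the last term has mean zero given $\xi_1, \dots, \xi_{t-1}$. Also $\beta_t\alpha_{t-1} \leq \alpha_t$, as this is equivalent to $\sqrt t - 1 \leq \sqrt{t-1}$. By induction,
    \begin{equation*}
        \E\norm{n_t}^2 \leq (\beta_t^2\alpha_{t-1} + \alpha_t^2)\,\sigma^2 \leq \alpha_t(\beta_t + \alpha_t)\,\sigma^2 = \alpha_t\sigma^2. \qedhere
    \end{equation*}
\end{proof}

Together they yield the guarantee for an arbitrary scale $\eta$.

\begin{theorem}[\nsgdm{} with Arbitrary Stepsize Scale]\label{thm:general}
    For all $T \geq 1$,
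    \begin{align*}
        \sum_{t=1}^T \frac{\eta_t}{2}\, \E\norm{\nF(x_t)}
        \leq \Delta_1 + \Big(2\eta\sigma + \frac72\eta^2L_0\Big)(1 + \log T) + K,
    \end{align*}
    where $K \coloneqq 0$ if $7\eta L_1 \leq 1$, and $K \coloneqq 3\eta\,(L_0/L_1 + G_1)\, e^{42(\eta L_1)^2}$ otherwise.
\end{theorem}

\begin{proof}
    Sum Lemma~\ref{lem:descent} over $t$. As $\Phi_1 = \Delta_1$ and $\Phi_{T+1} \geq 0$, we get
    \begin{align}\label{eq:summed}
        \sum_{t=1}^T \eta_t G_t \leq \Delta_1 + 2\sum_{t=1}^T \eta_t\norm{n_t} + \sum_{t=1}^T 3\ell_t\omega_t.
    \end{align}
    The indices with $L_1\ell_t > 1/7$, that is, with $t^{1/4} < 7\eta L_1$, form an initial segment $1, \dots, \tau$. Here $\tau = 0$ exactly when $7\eta L_1 \leq 1$.

    \emph{Late steps.} For $t > \tau$ we have $L_1\eta_t \leq L_1\ell_t \leq 1/7$, so $e^{L_1\eta_t} \leq e^{1/7} \leq 7/6$ and
    \begin{align}\label{eq:late}
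        3\ell_t\omega_t \leq \frac72\,\ell_t\eta_t\,(L_0 + L_1G_t) \leq \frac{7\eta^2L_0}{2t} + \frac{\eta_t}{2}\,G_t.
    \end{align}

    \emph{Early steps.} Suppose that $\tau \geq 1$, and put $h_t \coloneqq L_0/L_1 + G_1 + \sum_{s<t}\omega_s$. By Lemma~\ref{lem:basic}~$i)$ we have $L_0/L_1 + G_t \leq h_t$. With $c = L_1\eta_t$ it follows that
    \begin{align*}
        h_{t+1} = h_t + \omega_t \leq (1 + ce^c)\,h_t \leq e^{3c/2}\,h_t,
    \end{align*}
    where the last step uses $c \leq 2\sinh(c/2) \leq e^{c/2} - e^{-c}$. Since $\sum_{t \leq \tau}\eta_t \leq 4\eta\tau^{1/4} \leq 28\eta^2L_1$ and $\ell_t \leq \eta$, we obtain
    \begin{align}\label{eq:early}
        \sum_{t=1}^{\tau} 3\ell_t\omega_t \leq 3\eta\,h_{\tau+1} \leq 3\eta\,h_1\, e^{42(\eta L_1)^2} = K.
    \end{align}

    Inserting \eqref{eq:late} and \eqref{eq:early} into \eqref{eq:summed} shows that, on every sample path,
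    \begin{align}\label{eq:pathwise}
        \sum_{t=1}^T \frac{\eta_t}{2}\,G_t \leq \Delta_1 + \sum_{t=1}^T \Big(2\eta_t\norm{n_t} + \frac{7\eta^2L_0}{2t}\Big) + K.
    \end{align}
    Lemma~\ref{lem:noise} and Jensen's inequality give $\eta_t\,\E\norm{n_t} \leq \eta\sigma/t$. Take expectations and use $\sum_{t \leq T} 1/t \leq 1 + \log T$.
\end{proof}

The statements of Section~\ref{sec:upper} correspond to two choices of $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:tuned}]
    Since $\eta_t \geq \eta T^{-3/4}$ for $t \leq T$, Theorem~\ref{thm:general} implies
    \begin{align*}
        \frac 1T \sum_{t=1}^T \E\norm{\nF(x_t)}
        \leq \frac{2\Delta_1/\eta + (4\sigma + 7\eta L_0)(1 + \log T) + 2K/\eta}{T^{1/4}}.
    \end{align*}
    For $\eta = 1/(12L_1)$ we have $K = 0$, which proves the corollary. For $\eta = 1/7$ we have $K = 0$ unless $L_1 > 1$. In that case Lemma~\ref{lem:basic}~$iii)$ gives
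    \begin{align*}
        2K/\eta = 6\,(L_0/L_1 + G_1)\,e^{6L_1^2/7}
        \leq (36L_1\Delta_1 + 12L_0)\,e^{6L_1^2/7}
        \leq (48\Delta_1 + 12L_0)\,e^{L_1^2},
    \end{align*}
    because $L_1 \leq \frac{\sqrt7}{2}(1 + L_1^2/7) \leq \frac43 e^{L_1^2/7}$. This proves the theorem.
\end{proof}

\begin{remark}[Comparison of Constants]
    \citet[Theorem 14]{Huebler2024} bound the left side of Theorem~\ref{thm:general} by
    \begin{align*}
        \Delta_1 + \eta\sigma\big(7 + 2\sqrt2\,e\log T\big)
        + \eta^2L_0\big(45A_1(a) + 14\log T\big)
        + \big(21\eta^2L_0 + 6\eta G_1\big)e^{48a^2},
    \end{align*}
    where $a = \eta L_1$ and $A_1(0) = 1$. For $a \geq 1/2$ they may replace $6\eta G_1$ by $G_1/L_1$. Theorem~\ref{thm:general} implies both versions term by term. Indeed, $K \neq 0$ forces $1/L_1 < 7\eta$, so $K \leq (21\eta^2L_0 + 3\eta G_1)\,e^{42a^2}$. For the second version, $3a \leq 1 + 6a^2 \leq e^{6a^2}$ gives $3\eta\,e^{42a^2} \leq e^{48a^2}/L_1$.
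\end{remark}

\end{document}
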